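\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\bar x}
\newcommand{\mm}{\bar m}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{\bf A characterization of attainable policy regret for every symmetric convex class of bandit losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $T$-round bandit games against adversaries with bounded memory, whose steady-state losses lie in an arbitrary symmetric convex class of functions on $K$ actions. For every such class, we determine up to polylogarithmic factors in $KT$ which policy regrets a single player can guarantee simultaneously against all memory lengths. The answer is one inequality for each pair of memory lengths, expressed through a two-parameter modulus of the class. It yields the minimax policy regret of every class when the memory is known, and the Pareto frontiers of linear and Lipschitz bandits when it is unknown. It also shows that minimax rates do not determine the cost of adaptation: two classes can have the same rate at every known memory length, although adaptation is free for one and polynomially expensive for the other.
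\end{abstract}

\section{Introduction}

In an adversarial bandit game, a player repeatedly selects one of $K$ actions and sees only the loss that it incurs. This loss often depends on earlier choices, since a treatment, a price or a controller needs time to take effect. The usual model for such carryover is an adversary with \emph{memory} $m$, whose losses depend on the last $m+1$ actions. Performance is then measured by \emph{policy regret}, which compares the player with the best action played throughout. Two further features are common. The losses of different actions are related, for instance by being linear or smooth, and the value of $m$ is not known.

Arora et al.~\cite{adt} used mini-batching to obtain policy regret $O((m+1)(K\log K)^{1/3}T^{2/3})$ without knowledge of $m$. They applied the same reduction to structured problems, noted that knowing $m$ improves the dependence to $m^{1/3}$, and asked how tight their bounds are. Lower bounds have since been proved one problem at a time, with the memory known. They cover unstructured bandits~\cite{cds,ddkp,gan}, counterfactual feedback~\cite{cds,fl}, metric movement costs~\cite{klm} and quadratic losses~\cite{ssnh}. For the related problem of unknown anonymous delays, the guarantees of~\cite{wwh,wsz} again multiply $T^{2/3}$ by the unknown parameter.

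Games without memory have a general theory, in which the decision--estimation coefficient governs the minimax regret of an arbitrary class~\cite{frss,fgh}. Pareto frontiers of regret are also known for some particular memoryless problems~\cite{lattimore,hadiji}. We seek a theory of policy regret that covers all symmetric convex classes and all memory lengths at once. Our results are the following.
\begin{itemize}
\item We attach to each class a \emph{verification modulus} $V(\gamma,n)$. Up to polylogarithmic factors, one player can guarantee regret $r_m$ against memory $m$, for all $m$, if and only if
\[
r_m\ \ge\ T\,V\Big(\frac{r_k}{\mm},\ \min\Big\{\frac{T}{\mm},\frac{r_k}{k}\Big\}\Big)\qquad\text{for all }k\le m,
\]
where $r$ is nondecreasing and $\mm=\max\{m,1\}$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item For known $m\ge1$, the minimax policy regret of every class is $\widetilde\Theta(\inf_n\{mn+TV(\infty,n)\})$. For $m\ge1$, observing the counterfactual losses of all current actions improves no guarantee by more than polylogarithmic factors.
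\item For linear bandits on any finite action set of dimension $d$, the optimal trade-offs are $B+dmT/B+(dm)^{1/3}T^{2/3}$ with $B\ge\sqrt{dT}$. We also compute them for Lipschitz bandits.
\item We exhibit a class that has the same minimax rates as an unstructured bandit at every known memory length, but for which one player attains all of these rates.
\end{itemize}
Table~\ref{tab:summary} in Appendix~\ref{app:summary} collects the examples. The upper bound is information-theoretic, and we make no claim of computational efficiency.

Section~\ref{sec:background} defines the game and the modulus. Sections~\ref{sec:upper} and~\ref{sec:lower} give the two directions of the characterization, Section~\ref{sec:examples} treats particular classes, and Section~\ref{sec:discussion} lists open questions. The appendices contain all remaining proofs.

\textbf{Notation:} We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, whose value may change between appearances, and $a\asymp b$ if also $b\lesssim a$. A tilde hides fixed powers of $\log(KT)$. For a nonnegative vector $w$, we let $|w|$ be the sum of its entries. We read $r/0$ as $\infty$.

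\section{Background and preliminaries}
\label{sec:background}

We first describe the game, and then the quantity that measures its difficulty.

\subsection{Policy regret and regret profiles}

Let $\cX$ be a set of $K$ actions, and let $T\ge4$.

\begin{definition}[Loss class]
A \emph{loss class} is a compact convex set $\cG\subseteq[-1,1]^{\cX}$ with $\cG=-\cG$, normalized so that some $g_0\in\cG$ has $\max g_0-\min g_0\ge1$.
\end{definition}

Examples include linear functions under any norm constraint on the parameter, balls of a reproducing kernel Hilbert space, and Lipschitz or H\"older balls.

An adversary fixes functions $f_t:\cX^t\to[0,1]$ in advance. It has \emph{memory $m$} if each $f_t$ depends only on its last $m+1$ arguments. Its \emph{steady-state losses} are $\ell_t(x)=f_t(x,\dots,x)$, and we require $\ell_t\in\cG+\R\one$ for every $t$. Subject to this, the losses may change arbitrarily with $t$, and the transient losses after a switch are unrestricted. The choice $\cG=[-1,1]^{\cX}$ gives the $K$-armed game of~\cite{adt}.

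The player knows $\cG$ and $T$. In round $t$, it chooses $X_t$, possibly at random, and observes $f_t(X_{1:t})$. Its \emph{regret profile} is the nondecreasing sequence
\[
R_m=\sup_{f\text{ of memory }m}\Big\{\E\sum_{t=1}^Tf_t(X_{1:t})-\min_{x\in\cX}\sum_{t=1}^T\ell_t(x)\Big\},\qquad m=0,\dots,T.
\]
Our aim is to describe the set of attainable profiles.

\subsection{The verification modulus}

For $\theta\in\R^{\cX}$, let $\Delta_\theta(x)=\theta(x)-\min\theta$. An \emph{anchor} is a pair $(\theta,\bx)$ with $\theta\in\cG$ and $\Delta_\theta(\bx)=0$. For $w\in\R_+^{\cX}$, let
\[
\|g\|_{w,\bx}^2=\sum_xw(x)\big(g(x)-g(\bx)\big)^2 .
\]

\begin{definition}[Verification modulus]
For $\gamma,n\in(0,\infty]$, define
\[
V(\gamma,n)=\sup_{(\theta,\bx)}\ \ \inf_{w:\ |w|\le n,\ \ip{w}{\Delta_\theta}\le\gamma}\ \ \sup_{g\in\cG:\ \|g\|_{w,\bx}\le1}\ \Delta_{\theta+g}(\bx).
\]
\end{definition}

Suppose that a player believes the loss vector to be $\theta$, and checks this with $w(x)$ noisy comparisons between $x$ and $\bx$. It may make $n$ comparisons, and they may cost $\gamma$ in regret \emph{if the belief is right}. Then $V$ measures how bad $\bx$ can be under a perturbation that escapes notice. The cost constraint is of the kind used by Graves and Lai~\cite{gl}, and the inner supremum is a modulus of continuity in the sense of Donoho~\cite{donoho}. The constrained decision--estimation coefficient~\cite{fgh} is similar, but has no separate budget under the reference model.

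The function $V$ is nonincreasing in both arguments and takes values in $[0,2]$. By symmetry of $\cG$, if $V(\gamma,n)<\delta$, then every anchor has a feasible $w$ such that
\begin{equation}
\label{eq:verify}
g\in\cG,\ \ \|g\|_{w,\bx}\le1\quad\Longrightarrow\quad|g(x)-g(\bx)|\le\delta+\Delta_\theta(x)\ \text{ for all }x.
\end{equation}

\begin{definition}[Admissibility]
A positive nondecreasing sequence $r_0,\dots,r_T$ is \emph{admissible} if
\begin{equation}
\label{eq:admissible}
r_m\ \ge\ T\,V\Big(\frac{r_k}{\mm},\ \min\Big\{\frac{T}{\mm},\frac{r_k}{k}\Big\}\Big)\qquad\text{for all }0\le k\le m\le T.
\end{equation}
\end{definition}

To read~\eqref{eq:admissible}, imagine that the adversary appears to have memory $k$, so that the player may spend $r_k$. An experiment that remains valid under memory $m$ lasts about $\mm$ rounds. Its regret is therefore multiplied by $\mm$, and only about $T/\mm$ such experiments fit in the game. Each also needs a switch, which may cost $k$.

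The next two lemmas are proved in Appendix~\ref{app:background}.

\begin{lemma}
\label{lem:basic}
(a) For $a\ge1$, we have $V(\gamma/a,n/a^2)\le aV(\gamma,n)$.\\
(b) We have $V(\gamma,n)\ge\min\big\{\frac12,\max\{\frac1{8\gamma},\frac1{4\sqrt n}\}\big\}$.
\end{lemma}

\begin{lemma}
\label{lem:cap}
For finite $\gamma$, we have $V(32\gamma,32\gamma^2)\le2V(\gamma,\infty)+\frac1{2\gamma}$.
\end{lemma}

Lemma~\ref{lem:cap} says that in the worst case, a budget of $\gamma$ never calls for more than about $\gamma^2$ experiments. This is what allows our bounds to meet. Against time-varying losses, $n$ experiments of length $\mm$ cause fluctuations of order $\mm\sqrt n$, and these stay within $r_k$ when $n\le(r_k/\mm)^2$.

\section{Upper bounds}
\label{sec:upper}

We show in this section that admissibility is sufficient.

\begin{theorem}
\label{thm:upper}
For every loss class and every admissible sequence $r$, there is a player with $R_m\lesssim r_m\log^4(KT)$ for all $0\le m\le T$.
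\end{theorem}

The player works in stages. In stage $k$, it acts as if the memory were $k$, and audits its own regret with probes of all longer dyadic lengths. It moves to the next stage when an audit fails. Testing an assumption and then abandoning it is a familiar device~\cite{bs}, as is the use of random block boundaries to measure losses after a burn-in period~\cite{dhk,cccgm}. The difficulty here is to find probes that are both cheap and informative, although the losses change adversarially. We make the audits valid for \emph{any} choice of probes. We then prove that a good choice exists by passing to a Bayesian problem through minimax duality, as Bubeck et al.~\cite{bdkp} did for convex bandits.

The probes come from the following lemma.

\begin{lemma}
\label{lem:design}
Suppose that $V(\gamma,n)<\delta$, that $\delta^{-2}\le n<\infty$, and that $\delta\ge1/T$. For each $\theta\in\cG$, there are a distribution $p$ on $\cX$ and functions $\phi_i:\cX\to\R$, $i\in\cX$, such that for $Y\sim p$,
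\[
\E\Delta_\theta(Y)\lesssim\frac{\gamma\log T}{n},\qquad
\E\phi_i(Y)^2\le156\,n\delta\big(\delta+\Delta_\theta(i)\big),
\]
and $|\E[\phi_i(Y)\ell(Y)]-\ell(i)|\le2\delta$ for every $\ell\in\cG+\R\one$.
\end{lemma}

\textbf{Parameters.} Call $m\in\{0,1,2,4,8,\dots\}$ a \emph{level} if $m\le T$ and $r_m<T/4$. Let $h\lesssim\log T$ be the number of levels. There is one stage for each level $k$. In that stage, set
\[
B=r_k,\qquad\tau=\max\{1,\lceil kT/B\rceil\},\qquad N=\lceil T/\tau\rceil,\qquad b=B/\tau,
\]
and for each level $m\ge k$, set
\[
\gamma_m=\frac B{\mm},\qquad
n_m=\frac1{32h}\min\Big\{\frac T{\mm},\frac Bk,\gamma_m^2\Big\},\qquad
\pi_m=\frac{n_m}N,\qquad
\delta_m=\frac{200\sqrt h\,r_m}T .
\]
Let $H_k=1$, and let $H_m=\lceil m/\tau\rceil+1$ for $m>k$. Appendix~\ref{app:params} checks that $\sum_m\pi_mH_m\le1/2$ and that Lemma~\ref{lem:design} applies to $(\gamma_m,n_m,\delta_m)$. We fix its output for every $m$ and $\theta$. Finally, let $\Lambda=C_0\log(KT)$. Here $C_0$, and $A$ and $A'$ below, are sufficiently large absolute constants.

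\textbf{One stage.} Number the rounds of the stage from $1$ and group them into \emph{cells} of $\tau$ rounds. Rounds beyond the end of the game are simulated with zero losses. Every observed loss is replaced by an independent Bernoulli \emph{bit} with that mean. Cells are grouped into random \emph{blocks} by Algorithm~\ref{alg:stage}. The algorithm consults a \emph{planner}, which is any rule based on the earlier random draws, actions and bits of the stage.

\begin{algorithm}[ht]
\caption{Stage $k$}
\label{alg:stage}
\begin{algorithmic}[1]
\STATE Set $t=1$
\WHILE{$t\le N$}
\STATE The planner names an action sequence for cell $t$ with at most one switch. For each level $m\ge k$, it also names an action $z_t^m$ and a reference $\theta_t^m\in\cG$
\STATE Start a block at cell $t$. It has level $m$ with probability $\pi_m$, and is ordinary otherwise
\IF{the block is ordinary}
\STATE The block is cell $t$. Play the planner's sequence
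\ELSE
\STATE The block is cells $t,\dots,t+H_m-1$. Draw a round $u$ uniformly from its last cell, and draw $Y$ from the distribution $p$ associated with $(m,\theta_t^m)$
\STATE Play $Y$ on the rounds of the block in $[u-m,u]$ (the \emph{probe}), and $z_t^m$ on the others
\ENDIF
\STATE If~\eqref{eq:alarm} holds with $N'=t$ for some level $m\ge k$ and action $i$, raise an alarm and stop
\STATE Advance $t$ to the first cell after the block
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Let $I_t$ indicate that a block starts at cell $t$. Let $y_t$ be the sum of the bits in that block divided by $\tau$, with $y_t=0$ if $I_t=0$. If a block of level $m$ starts at $t$ and its probe has the full length $m+1$, let
\[
\xi_t^m(i)=\frac{\phi_i(Y)\cdot(\text{bit of round }u)}{\pi_m},\quad\text{clipped to }[-AN\delta_m,AN\delta_m].
\]
Otherwise, let $\xi_t^m(i)=0$. Put $\beta_t^m(i)=156\,I_t\,(\delta_m+\Delta_{\theta_t^m}(i))/A$, and let $\lambda$ be the expected number of cells in a block. The alarm condition is
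\begin{equation}
\label{eq:alarm}
\sum_{t\le N'}\Big(y_t-\lambda\big(\xi_t^m(i)-\beta_t^m(i)\big)\Big)\ >\ A'\Lambda^2N\delta_m .
\end{equation}

\textbf{Guarantees.} An \emph{$m$-settling environment} for a stage consists of functions $f_u:\cX^u\to[0,1]$ and vectors $\ell_u\in[0,1]^{\cX}\cap(\cG+\R\one)$, all zero for $u>T$, such that $f_u=\ell_u(x)$ whenever $u>m$ and the last $m+1$ actions equal $x$. Given the history before a stage, an adversary with memory $m$ induces such an environment, with its original steady-state losses. Appendix~\ref{app:upper} proves Lemma~\ref{lem:design} and the following two statements.

\begin{lemma}
\label{lem:sound}
Let $m\ge k$ be levels. For every planner, every $m$-settling environment and every action $i$, the expected sum of $f_u-\ell_u(i)$ over the rounds of stage $k$ is $O(\Lambda^2\sqrt h\,r_m)$.
\end{lemma}

\begin{lemma}
\label{lem:complete}
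For each level $k$, there is a randomized planner with which stage $k$ raises an alarm with probability at most $1/T$ in every $k$-settling environment.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run the stages in increasing order with the planners of Lemma~\ref{lem:complete}, and play arbitrarily if the last stage raises an alarm. Suppose that the memory is a level $m$. By Lemma~\ref{lem:sound}, the stages $k\le m$ contribute $O(\Lambda^2h^{3/2}r_m)$ to the regret. Play continues past stage $m$ with probability at most $1/T$, which contributes at most $1$, and $r_m\ge\sqrt T/4$ by Lemma~\ref{lem:basic}(b). The bound is trivial when $r_m\ge T/4$. It therefore holds for $m=0$ and for all powers of two.

For the other values of $m$, apply this construction to $r'_m=2r_{\lceil m/2\rceil}$. The arguments of $V$ in~\eqref{eq:admissible} for $r'$ and $(k,m)$ are at least half of those for $r$ and $(\lceil k/2\rceil,\lceil m/2\rceil)$. Hence $r'$ is admissible by Lemma~\ref{lem:basic}(a). If $1\le m\le T/2$, the least power of two $m^+\ge m$ satisfies $m^+\le T$ and $r'_{m^+}\le2r_m$. If $m>T/2$, Lemma~\ref{lem:basic}(b) gives $r_m\gtrsim T$.
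\end{proof}

\section{Lower bounds}
\label{sec:lower}

We next show that admissibility is necessary. Most of the argument survives stronger feedback. We say that a player has \emph{counterfactual feedback} if, after round $t$, it observes $f_t(X_{1:t-1},x)$ for every $x$.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $C$ such that, for every loss class and every player, the sequence $r_m=CR_m\log^2T$ is admissible. With counterfactual feedback, this sequence still satisfies~\eqref{eq:admissible} whenever $m\ge1$.
\end{theorem}

Appendix~\ref{app:lower} gives the proof, whose idea is as follows. A reference adversary with memory $k$ charges $\theta$ immediately and penalizes switches. The player's behavior against it defines a vector $w$ that obeys both budgets in~\eqref{eq:admissible}, up to logarithms. Two alternative adversaries add $\pm g$, but charge it only after a delay of order $m$. The delayed charges are masked by the multi-scale random walk of Dekel et al.~\cite{ddkp}, so the player cannot find the sign when $\|g\|_{w,\bx}\le1$. Postponing a loss in order to neutralize counterfactual feedback is due to Cesa-Bianchi et al.~\cite{cds}. Feng and Loh~\cite{fl} combined it with the multi-scale walk for memory one.

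\begin{corollary}[Known memory]
\label{cor:known}
For every loss class and $1\le m\le T$, the infimum of $R_m$ over all players is
\[
\widetilde\Theta\Big(\inf_{n>0}\big\{mn+T\,V(\infty,n)\big\}\Big).
\]
\end{corollary}

\begin{proof}
For the lower bound, take $r$ from Theorem~\ref{thm:lower} and $n=r_m/m$. Then~\eqref{eq:admissible} with $k=m$ gives $mn+TV(\infty,n)\le2r_m$. For the upper bound, fix $n$ and let $B=mn+2TV(\infty,n)$, which we may assume is at most $T$. Gaps are at most $2$, so Lemma~\ref{lem:basic}(a) gives $V(n,n)\le2V(2n,n)=2V(\infty,n)$. Hence the sequence equal to $B$ up to index $m$, and to $2T$ afterwards, is admissible. Apply Theorem~\ref{thm:upper}.
\end{proof}

Thus, when the memory is known and positive, only the number of experiments matters. Their cost matters when the memory is zero or unknown.

\begin{corollary}[Counterfactual feedback]
For every player with counterfactual feedback and profile $R$, there is a bandit player whose regret against memory $m$ is $\widetilde O(R_m)$ for all $m\ge1$.
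\end{corollary}

\begin{proof}
Take $r$ from Theorem~\ref{thm:lower} and replace $r_0$ by $r_1$. The inequality for $(0,m)$ then follows from the one for $(1,\mm)$, so Theorem~\ref{thm:upper} applies.
\end{proof}

\section{Linear, Lipschitz and weak-signal games}
\label{sec:examples}

We now evaluate the characterization for three classes, with proofs in Appendix~\ref{app:examples}. Say that a class has \emph{frontier} $F_B(m)$, for $B$ in a given range, if two statements hold. First, for each $B$, some player has $R_m=\widetilde O(F_B(m))$ for all $m$. Second, for each player, there is a $B$ such that $R_m=\widetilde\Omega(\min\{T,F_B(m)\})$ for all $m$.

\begin{theorem}
\label{thm:examples}
(a) Let $\cX\subset\R^d$ be any finite set of affine dimension $d$, where $1\le d\le T$. Let $\cG$ consist of the affine functions bounded by $1$ on $\cX$. The frontier is
\[
B+\frac{dmT}B+(dm)^{1/3}T^{2/3},\qquad\sqrt{dT}\le B\le T.
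\]
(b) Let $\cX=\{0,1/T,\dots,1\}^d$ for a fixed $d$. Let $\cG$ consist of the functions that are bounded by $1$ and $1$-Lipschitz for the maximum norm. With constants depending on $d$, the frontier is
\[
B+T\Big(\frac mB\Big)^{\frac1{d+1}}+m^{\frac1{d+3}}T^{\frac{d+2}{d+3}},\qquad T^{\frac{d+1}{d+2}}\le B\le T.
\]
\end{theorem}

In part (a), a player that is optimal against oblivious adversaries can also be optimal for every $m\le(T/d)^{1/4}$. Beyond this point, it must pay $\min\{T,m\sqrt{dT}\}$. The unstructured bandit is the case where $\cX$ is the vertex set of a simplex.

One might expect the frontier to be a function of the minimax rates at known memory lengths. The next class shows that it is not. Let $M$ be a power of two. An action is a pair $(a,z)$, where $a$ is a signed standard basis vector of $\R^M$ and $z$ is a signed row of an $M\times M$ Hadamard matrix. Thus $K=4M^2$. The \emph{weak-signal class} consists of the functions
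\[
g_v(a,z)=\tfrac12\big\langle v,\ a+z/\sqrt M\big\rangle,\qquad\|v\|_1\le1 .
\]

\begin{theorem}
\label{thm:separation}
Let $\sqrt T\le M\le T$. For every known $m$, the weak-signal class and the $M$-armed bandit both have minimax policy regret
\[
\widetilde\Theta\Big(\min\big\{T,\ \sqrt{MT}+(Mm)^{1/3}T^{2/3}\big\}\Big).
\]
For the weak-signal class, a single player attains this rate for all $m$.
\end{theorem}

For example, take $M\asymp\sqrt T$ and $m\asymp T^{1/4}$, and require the optimal oblivious regret $\widetilde O(T^{3/4})$. The weak-signal class then allows $R_m=\widetilde O(T^{11/12})$, while the $M$-armed bandit forces $R_m=\widetilde\Omega(T)$.

\section{Discussion}
\label{sec:discussion}

For symmetric convex classes, attainable policy regret is determined by a static problem of experimental design. The adversaries in the lower bound use a fixed reference and a fixed perturbation, while the upper bound allows the steady-state losses to change in every round. This additional freedom is therefore worth only polylogarithmic factors.

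Three questions remain open. First, our planners come from a minimax theorem, and an efficient construction would be useful. Second, the bounds differ by powers of $\log K$, so they do not identify the dependence on dimension when $K$ is exponential in the dimension. Third, symmetry enters both directions of the proof. We do not know the right modulus for an asymmetric class, such as the convex functions on a convex body.

\begin{thebibliography}{99}

\bibitem{adt} R.~Arora, O.~Dekel, and A.~Tewari, ``Online bandit learning against an adaptive adversary: From regret to policy regret,'' in \emph{ICML}, 2012.

\bibitem{cds} N.~Cesa-Bianchi, O.~Dekel, and O.~Shamir, ``Online learning with switching costs and other adaptive adversaries,'' in \emph{NeurIPS}, 2013.

\bibitem{ddkp} O.~Dekel, J.~Ding, T.~Koren, and Y.~Peres, ``Bandits with switching costs: $T^{2/3}$ regret,'' in \emph{STOC}, 2014.

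\bibitem{gan} C.~Gan, ``Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret,'' arXiv:2611.29438, 2026.

\bibitem{fl} Z.~Feng and P.-L.~Loh, ``Online learning with graph-structured feedback against adaptive adversaries,'' arXiv:1804.00335, 2018.

\bibitem{klm} T.~Koren, R.~Livni, and Y.~Mansour, ``Multi-armed bandits with metric movement costs,'' in \emph{NeurIPS}, 2017.

\bibitem{ssnh} A.~Suggala, Y.~J.~Sun, P.~Netrapalli, and E.~Hazan, ``Second order methods for bandit optimization and control,'' arXiv:2402.08929, 2024.

\bibitem{wwh} S.~Wang, H.~Wang, and L.~Huang, ``Adaptive algorithms for multi-armed bandit with composite and anonymous feedback,'' in \emph{AAAI}, 2021.

\bibitem{wsz} Z.~Wan, X.~Sun, and J.~Zhang, ``Bounded memory adversarial bandits with composite anonymous delayed feedback,'' arXiv:2204.12764, 2022.

\bibitem{frss} D.~J.~Foster, A.~Rakhlin, A.~Sekhari, and K.~Sridharan, ``On the complexity of adversarial decision making,'' in \emph{NeurIPS}, 2022.\bibitem{fgh} D.~J.~Foster, N.~Golowich, and Y.~Han, ``Tight guarantees for interactive decision making with the decision-estimation coefficient,'' in \emph{COLT}, 2023.

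\bibitem{lattimore} T.~Lattimore, ``The Pareto regret frontier for bandits,'' in \emph{NeurIPS}, 2015.

\bibitem{hadiji} H.~Hadiji, ``Polynomial cost of adaptation for $\mathcal X$-armed bandits,'' in \emph{NeurIPS}, 2019.

\bibitem{gl} T.~L.~Graves and T.~L.~Lai, ``Asymptotically efficient adaptive choice of control laws in controlled Markov chains,'' \emph{SIAM Journal on Control and Optimization}, vol.~35, 1997.

\bibitem{donoho} D.~L.~Donoho, ``Statistical estimation and optimal recovery,'' \emph{Annals of Statistics}, vol.~22, 1994.

\bibitem{bs} S.~Bubeck and A.~Slivkins, ``The best of both worlds: Stochastic and adversarial bandits,'' in \emph{COLT}, 2012.

\bibitem{dhk} O.~Dekel, E.~Hazan, and T.~Koren, ``The blinded bandit: Learning with adaptive feedback,'' in \emph{NeurIPS}, 2014.

\bibitem{cccgm} N.~Cesa-Bianchi, T.~Cesari, R.~Colomboni, C.~Gentile, and Y.~Mansour, ``Nonstochastic bandits with composite anonymous feedback,'' \emph{Journal of Machine Learning Research}, vol.~23, 2022.

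\bibitem{bdkp} S.~Bubeck, O.~Dekel, T.~Koren, and Y.~Peres, ``Bandit convex optimization: $\sqrt T$ regret in one dimension,'' in \emph{COLT}, 2015.

\bibitem{freedman} D.~A.~Freedman, ``On tail probabilities for martingales,'' \emph{Annals of Probability}, vol.~3, 1975.

\bibitem{kw} J.~Kiefer and J.~Wolfowitz, ``The equivalence of two extremum problems,'' \emph{Canadian Journal of Mathematics}, vol.~12, 1960.

\end{thebibliography}

\appendix

\section{Summary of rates}
\label{app:summary}

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
Class & Oblivious & Known $m\ge1$ & Extra term if $m$ is unknown\\
\hline
Linear, dimension $d$ & $\sqrt{dT}$ & $(dm)^{1/3}T^{2/3}$ & $B+dmT/B$\\
\hline
Lipschitz, dimension $d$ & $T^{\frac{d+1}{d+2}}$ & $m^{\frac1{d+3}}T^{\frac{d+2}{d+3}}$ & $B+T(m/B)^{\frac1{d+1}}$\\
\hline
Weak signal, $\sqrt T\le M\le T$ & $\sqrt{MT}$ & $(Mm)^{1/3}T^{2/3}$ & none\\
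\hline
\end{tabular}
\caption{Optimal policy regret, capped at $T$ and up to polylogarithmic factors. The parameter $B$ is the regret allowed against oblivious adversaries.}
\label{tab:summary}
\end{table}

\section{Supporting proofs for Section~\ref{sec:background}}
\label{app:background}

\subsection{Proof of Lemma~\ref{lem:basic}}

(a) Fix an anchor $(\theta,\bx)$. If $w'$ is feasible for $(\theta/a,\bx)$ with budgets $(\gamma,n)$, then $w=w'/a^2$ is feasible for $(\theta,\bx)$ with budgets $(\gamma/a,n/a^2)$. For $g\in\cG$, we have $g/a\in\cG$,
\[
\|g/a\|_{w',\bx}=\|g\|_{w,\bx},\qquad\text{and}\qquad\Delta_{\theta+g}(\bx)=a\,\Delta_{\theta/a+g/a}(\bx).
\]

(b) Let $\epsilon$ be the claimed bound. Take $\theta=\epsilon g_0$ and $g=-2\epsilon g_0$, so that $\Delta_{\theta+g}(\bx)\ge\epsilon$. Since $\Delta_\theta\le2\epsilon$, every feasible $w$ satisfies $\|g\|_{w,\bx}^2=4\ip w{\Delta_\theta^2}\le\min\{8\epsilon\gamma,16\epsilon^2n\}\le1$. \qed

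\subsection{Proof of Lemma~\ref{lem:cap}}

We adapt the classical argument that a farthest point of a set is strongly exposed. Fix $\delta>V(\gamma,\infty)$, a number $\epsilon>2\delta+1/(2\gamma)$, and an anchor $(\theta,\bx)$. Write $\Delta=\Delta_\theta$. Call $g\in\cG$ \emph{bad} if $\Delta_{\theta+g}(\bx)\ge\epsilon$; the bad functions form a compact set. Let
\[
\mathcal W=\big\{w\ge0:\ \ip w{\Delta/\gamma+\one/\gamma^2}\le32\big\}.
\]
Every $w\in\mathcal W$ is feasible for $(32\gamma,32\gamma^2)$. It suffices to find $w\in\mathcal W$ with $\|g\|_{w,\bx}>1$ for all bad $g$.

Suppose that there is none. The set $\mathcal W$ is compact and convex, and $\|g\|_{w,\bx}^2$ is linear in $w$. By the minimax theorem, some distribution $\nu$ on the bad functions has $\E_\nu\|g\|_{w,\bx}^2\le1$ for all $w\in\mathcal W$. Define $\psi_x\in L^2(\nu)$ by $\psi_x(g)=g(x)-g(\bx)$. Taking $w$ supported on one action gives
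\begin{equation}
\label{eq:psi}
\gamma\|\psi_x\|^2\le\frac{\Delta(x)+1/\gamma}{32}\qquad\text{for all }x.
\end{equation}
Let $x^*$ minimize $\Delta(x)/2-\gamma\|\psi_x\|^2$. The value at $\bx$ is zero, so~\eqref{eq:psi} gives $\Delta(x^*)\le1/(15\gamma)$ and then $\|\psi_{x^*}\|^2\le1/(30\gamma^2)$. Set
\[
\theta'=\theta/2-2\gamma\,\E_\nu\big[\psi_{x^*}(g)\,g\big].
\]
Since $2\gamma\E_\nu|\psi_{x^*}|\le1/2$, convexity and symmetry give $\theta'\in\cG$. For every $x$,
\[
\theta'(x)-\theta'(x^*)=\frac{\Delta(x)-\Delta(x^*)}2-2\gamma\ip{\psi_{x^*}}{\psi_x-\psi_{x^*}} .
\]
By the choice of $x^*$, the first term on the right is at least $\gamma(\|\psi_x\|^2-\|\psi_{x^*}\|^2)$. Thus $(\theta',x^*)$ is an anchor, and
\begin{equation}
\label{eq:exposed}
\gamma\|\psi_x-\psi_{x^*}\|^2\ \le\ \Delta_{\theta'}(x)\ \le\ \frac{\Delta(x)}2+3\gamma\|\psi_{x^*}\|^2+\gamma\|\psi_x\|^2\ \le\ \Delta(x)+\frac1{4\gamma}.
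\end{equation}
Choose $w$ with $\ip w{\Delta_{\theta'}}\le\gamma$ that satisfies~\eqref{eq:verify} for this anchor. The first inequality in~\eqref{eq:exposed} gives $\E_\nu\|g\|_{w,x^*}^2\le1$, so some bad $g$ has $\|g\|_{w,x^*}\le1$. For this $g$ and every $x$,
\[
g(\bx)-g(x)\le2\delta+\Delta_{\theta'}(\bx)+\Delta_{\theta'}(x)\le2\delta+\frac1{2\gamma}+\Delta(x).
\]
Hence $\Delta_{\theta+g}(\bx)<\epsilon$, a contradiction. \qed

\section{Supporting proofs for Section~\ref{sec:upper}}
\label{app:upper}

\subsection{A martingale inequality}

We use the following standard variant of Freedman's inequality~\cite{freedman}.

\begin{lemma}
\label{lem:mart}
Let $j\ge1$, and let $Z_t$ be $\cF_{t+j}$-measurable with $|Z_t|\le a$. With probability at least $1-2je^{-\Lambda}$, for all $N'$,
\[
\Big|\sum_{t\le N'}\big(Z_t-\E[Z_t\mid\cF_t]\big)\Big|\le\frac1a\sum_{t\le N'}\E[Z_t^2\mid\cF_t]+ja\Lambda .
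\]
\end{lemma}

\begin{proof}
Let $j=1$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the exponential of
\[
\sum_{t\le N'}\Big(\pm\frac{Z_t-\E[Z_t\mid\cF_t]}a-\frac{\E[Z_t^2\mid\cF_t]}{a^2}\Big)
\]
is a supermartingale for either sign. Apply Ville's maximal inequality. For general $j$, treat each residue class of $t$ modulo $j$ separately.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:design}}

Fix a minimizer $\bx$ of $\theta$, write $\Delta=\Delta_\theta$, and let $S=\lceil\log_2(2T)\rceil$. For $0\le s\le S$, choose $w_s$ satisfying~\eqref{eq:verify} for the anchor $(2^{-s}\theta,\bx)$. Then $|w_s|\le n$ and $\ip{w_s}\Delta\le2^s\gamma$. Form $w$ by adding mass at $\bx$ to $\sum_s2^{-s}w_s$ until $|w|=3n$. The added mass is at least $n$. The distribution $p=w/(3n)$ satisfies $\ip p\Delta\le(S+1)\gamma/(3n)$.

Fix $i$, and let $s\ge0$ be least with $\Delta(i)\le2^s\delta$. Then $s\le S$ and $2^s\delta\le2(\delta+\Delta(i))$. By~\eqref{eq:verify}, the functional $g\mapsto g(i)-g(\bx)$ is at most $2\delta$ on $\cG\cap\mathcal E$, where $\mathcal E=\{g:\|g\|_{w_s,\bx}\le1\}$. The polar of $\cG\cap\mathcal E$ is the closed convex hull of the two polars. It lies in their sum, which is closed because the polar of $\mathcal E$ is compact. Hence there is a vector $\alpha$, supported on the support of $w_s$, such that
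\[
\sum_x\frac{\alpha(x)^2}{w_s(x)}\le4\delta^2,\qquad
\Big|g(i)-g(\bx)-\sum_x\alpha(x)\big(g(x)-g(\bx)\big)\Big|\le2\delta\quad\text{for all }g\in\cG .
\]
Obtain $\alpha'$ from $\alpha$ by adding $1-\sum_x\alpha(x)$ at $\bx$, and set $\phi_i=\alpha'/p$ on the support of $p$. The entries of $\alpha'$ sum to one, so the bias bound holds on all of $\cG+\R\one$. By Cauchy--Schwarz, $|\sum_x\alpha(x)|\le2\delta\sqrt n$. Using $n\ge\delta^{-2}$, we get
\[
\E\phi_i(Y)^2=3n\sum_x\frac{\alpha'(x)^2}{w(x)}\le3n\Big(8\cdot2^s\delta^2+\frac{2(1+2\delta\sqrt n)^2}n\Big)\le78\,n\,2^s\delta^2 ,
\]
which is at most $156\,n\delta(\delta+\Delta(i))$. \qed

\subsection{The parameters and the block schedule}
\label{app:params}

Fix a stage $k$. For a level $m\ge k$, write $\epsilon_m=r_m/T<1/4$ and $n_m^0=\min\{T/\mm,B/k\}$. Admissibility says that $V(\gamma_m,n_m^0)\le\epsilon_m$. Lemma~\ref{lem:basic}(b) then gives
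\begin{equation}
\label{eq:large}
\gamma_m\ge\frac1{8\epsilon_m},\qquad n_m^0\ge\frac1{16\epsilon_m^2}.
\end{equation}
By monotonicity and Lemma~\ref{lem:cap}, we have $V(32\gamma_m,32\min\{n_m^0,\gamma_m^2\})\le6\epsilon_m$. Lemma~\ref{lem:basic}(a) with $a=32\sqrt h$ now gives $V(\gamma_m,n_m)<\delta_m$. Also,~\eqref{eq:large} gives $n_m\ge\delta_m^{-2}$ and $\delta_m\ge1/T$. Thus Lemma~\ref{lem:design} applies.

Taking $m=k$ in~\eqref{eq:large} shows that $\max\{1,kT/B\}\le16B^2/T<T$. Therefore $\tau\le\min\{T,32B^2/T\}$, and
\begin{equation}
\label{eq:params1}
N\le\frac{2T}\tau\le64b^2,\qquad\frac{Nk}\tau\le2b,\qquad\frac k\tau\le\delta_k,\qquad\frac18\le b\le N\delta_m .
\end{equation}
Moreover, $n_m^0\le2N$, $\mm\le2B$ and $H_m\le m/\tau+2$. Hence $n_m^0H_m\le5N$ and $\min\{n_m^0,\gamma_m^2\}H_m^2\le2b^2+16N$. With $H=\max_mH_m\le N+1$, it follows that
\begin{equation}
\label{eq:params2}
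\sum_m\pi_mH_m\le\frac12,\qquad\sum_mn_mH_m^2\lesssim b^2,\qquad H\lesssim b .
\end{equation}

For the analysis, let the stage run forever and ignore its alarms. Let $\cF_t$ be generated by the complete records (draws, actions and bits) of the blocks that start before cell $t$. Then $I_t$ is $\cF_t$-measurable, while $y_t$ and $\xi_t^m(i)$ are $\cF_{t+1}$-measurable. When $I_t=1$, the field $\cF_t$ is exactly what the planner has seen. We condition throughout on any internal randomness of the planner.

Let $\kappa_j$ be the probability that a block has more than $j$ cells. Then $\kappa_0=1$ and $\sum_j\kappa_j=\lambda\le3/2$, and the second moment of the block length is $O(b^2/N)$. Let $c_t(i)$ be the average of $\ell_u(i)$ over cell $t$.

In a fixed $m$-settling environment, the last bit of a full probe of level $m$ has mean $\ell_u(Y)$. A probe can be short only if $m=k$, and then with probability at most $k/\tau\le\delta_k$. By Lemma~\ref{lem:design}, the estimate before clipping has conditional second moment at most $AN\delta_m\beta_t^m(i)$. Clipping therefore changes its mean by at most $\beta_t^m(i)$, and we obtain
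\begin{equation}
\label{eq:moments}
\big|\E[\xi_t^m(i)\mid\cF_t]-I_tc_{t+H_m-1}(i)\big|\le3\delta_m+\beta_t^m(i),\qquad
\E[\xi_t^m(i)^2\mid\cF_t]\le AN\delta_m\beta_t^m(i).
\end{equation}

Probes cannot start inside other blocks. The next lemma shows that they nevertheless sample the whole horizon fairly.

\begin{lemma}
\label{lem:cover}
Let $c_t\in[0,1]$ be fixed numbers that vanish for $t>N$. With probability at least $1-2Ne^{-\Lambda}$, for all $N'\le N$ and $0\le d<H$,
\[
\Big|\lambda\sum_{t\le N'}I_tc_{t+d}-\sum_{t\le N'}c_t\Big|\lesssim\Lambda b .
\]
\end{lemma}

\begin{proof}
For a shift $0\le d<N$, let $Z_t$ be the sum of $c_{s+d}$ over the cells $s$ of the block starting at $t$, with $Z_t=0$ if $I_t=0$. The blocks partition the cells, so $\sum_{t\le N'}Z_t$ is within $H$ of $\sum_{t\le N'}c_{t+d}$. Apply Lemma~\ref{lem:mart} with $j=1$ and $a=Cb$, and take a union bound over $d$. This gives
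\[
\Big|\sum_j\kappa_j\sum_{t\le N'}I_tc_{t+d+j}-\sum_{t\le N'}c_{t+d}\Big|\lesssim\Lambda b\qquad\text{for all }N'\le N\text{ and }d\ge0 .
\]
Put $E_d=\sum_{t\le N'}(\lambda I_t-1)c_{t+d}$. Shifting a partial sum of $c$ by $j<H$ changes it by at most $H$. The display therefore implies $|\sum_j\kappa_jE_{d+j}|\lesssim\Lambda b$ for all $d\ge0$. Since $\kappa_0=1$ and $\sum_{j\ge1}\kappa_j\le1/2$, we get
\[
\max_d|E_d|\le\tfrac12\max_d|E_d|+C\Lambda b .
\]
Thus $|E_d|\lesssim\Lambda b$. Shifting the partial sum back by $d<H$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sound}}

Suppress the indices $m$ and $i$ on $\xi$, $\beta$ and $c$. Let $t^*$ be the first cell of the last block of the stage. No alarm was raised before that block, and the block adds at most $H+\lambda(AN\delta_m+\beta_{t^*})\lesssim N\delta_m$ to the left side of~\eqref{eq:alarm}. Hence
\[
\sum_{t\le t^*}y_t\le\lambda\sum_{t\le t^*}(\xi_t-\beta_t)+C\Lambda^2N\delta_m .
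\]
The event $\{I_t=1,\ t\le t^*\}$ belongs to $\cF_t$. Taking expectations and using~\eqref{eq:moments}, followed by Lemma~\ref{lem:cover}, gives
\[
\E\sum_{t\le t^*}y_t\le\lambda\,\E\sum_{t\le t^*}I_tc_{t+H_m-1}+C\Lambda^2N\delta_m\le\E\sum_{t\le t^*}c_t+C\Lambda^2N\delta_m .
\]
The failure event of Lemma~\ref{lem:cover} contributes $O(N^2e^{-\Lambda})=O(1)$. Now multiply by $\tau$. The left side becomes the player's expected loss in the stage, and the first term on the right is at most the expected loss of action $i$. Finally, $\tau N\delta_m\lesssim\sqrt h\,r_m$. \qed

\subsection{Proof of Lemma~\ref{lem:complete}}

\textbf{Reduction to a prior.} It suffices to find, for every finitely supported prior on $k$-settling environments, a deterministic planner whose alarm probability under the prior is at most $1/(2T)$.

Indeed, the functions $f$ of these environments form a bounded subset of a finite-dimensional space. Choose a finite $1/(4T^2)$-net of this set in the maximum norm. The alarm depends on the environment only through the bits. By coupling the bits, moving to a nearby net point changes the alarm probability of any planner by at most $1/(4T)$. Since the net is finite, the minimax theorem gives a finite mixture of planners whose alarm probability is at most $3/(4T)$ at every net point. This mixture has the required property.

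\textbf{The Bayesian planner.} Fix a prior. Write $\ell_u$ as $g_u\in\cG$ plus a constant. A subscript ``$|t$'' denotes conditional expectation given $\cF_t$, as in $\ell_{u|t}$, $g_{u|t}$ and $c_{s|t}$. We call $\ell_{u|t}$ the \emph{predicted} losses. At a block start $t$, the planner makes the following choices.
\begin{itemize}
\item Its sequence for cell $t$ minimizes the predicted loss among sequences with at most one switch.
\item The action $z_t^m$ minimizes the predicted loss over cells $t,\dots,t+H_m-1$.
\item Let $P_d$ be the last of these cells, shifted back by $d$ rounds and intersected with the block. The reference is
\[
\theta_t^m=\frac1{(m+1)\tau}\sum_{d=0}^m\ \sum_{u\in P_d}g_{u|t}.
\]
\end{itemize}
The reference lies in $\cG$, because $\cG$ is convex and contains $0$. Note that $(m+1)\theta_t^m$ is the expected sum of $g_{u|t}$ over the random probe.

Fix an action $i$ and suppress it from $c$, $\xi$ and $\beta$. For $s\ge t$, define
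\[
\Gamma_{s|t}=\max_{(x_u)}\ \frac1\tau\sum_{u\in\text{cell }s}\big(\ell_{u|t}(i)-\ell_{u|t}(x_u)\big)\in[0,1],\qquad
Q=\sum_tI_t\Gamma_{t|t},
\]
where the maximum is over sequences with at most one switch. Here and below, sums over $t$ run up to $N'$. We will show that the player gains $Q/2$ over action $i$, and that this gain pays for the noise in every audit of $i$.

All bounds below hold simultaneously for all $N'\le N$, all actions and all levels, with probability at least $1-1/(2T)$. This is because Lemmas~\ref{lem:mart} and~\ref{lem:cover} are used only polynomially many times in $KT$, and $C_0$ is large. In this subsection, the constants $C$ do not depend on $A\ge1$ or $A'$. We write $\cF_t^+$ for $\cF_t$ enlarged by the environment.

\textbf{Step 1: the player's loss.} A block consists of at most three constant runs, so all but $3k$ of its rounds incur the steady-state loss. After division by $\tau$, an ordinary block has predicted loss $c_{t|t}-\Gamma_{t|t}$. By the choice of $z_t^m$, a block of level $m$ has expected predicted loss at most
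\[
\sum_{j<H_m}c_{t+j|t}+\frac{m+1}\tau\,\E_{Y\sim p}\big[\theta_t^m(Y)-\theta_t^m(z_t^m)\big]\ \le\ \sum_{j<H_m}c_{t+j|t}+\frac{Cb\log T}{n_m},
\]
where we used Lemma~\ref{lem:design}. A block is ordinary with probability at least $1/2$. With~\eqref{eq:params1}, this gives
\[
\E[y_t\mid\cF_t]\le I_t\sum_j\kappa_jc_{t+j|t}-\tfrac12I_t\Gamma_{t|t}+\frac{C\Lambda^2b}N .
\]
Lemma~\ref{lem:mart} with $j=1$ and $a=Cb$ now yields
\begin{equation}
\label{eq:step1}
\sum_ty_t\le\sum_tI_t\sum_j\kappa_jc_{t+j|t}-\frac Q2+C\Lambda^2b .
\end{equation}

\textbf{Step 2: the gaps of the references.} Let $q_j$ be the probability that $I_{t+j}=1$ given $I_t=1$. If cell $t+j$ is not a block start, then for some $m$, a block of level $m$ starts in one of the preceding $H_m-1$ cells. Hence $q_j\ge1/2$ by~\eqref{eq:params2}. Future block lengths are independent of the environment and the past, so on $\{I_t=1\}$,
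\begin{equation}
\label{eq:tower}
\E[I_{t+j}\,\ell_{u|t+j}\mid\cF_t]=\E[I_{t+j}\,\ell_u\mid\cF_t]=q_j\,\ell_{u|t}.
\end{equation}
The quantity $\Gamma$ is a maximum of linear functions of the predicted losses. Jensen's inequality and~\eqref{eq:tower} therefore give
\[
I_t\Gamma_{t+j|t}\le2\,\E[I_{t+j}\Gamma_{t+j|t+j}\mid\cF_t].
\]
For $1\le j<H$, apply Lemma~\ref{lem:mart} with $a=2$ to $Z_t=I_{t+j}\Gamma_{t+j|t+j}$. Since $Z_t^2\le Z_t$, we get $\sum_t\E[Z_t\mid\cF_t]\le2(Q+j)+4j\Lambda$. Thus $\sum_tI_t\Gamma_{t+j|t}\lesssim Q+\Lambda b$ for every $0\le j<H$.

Each set $P_d$ is a union of at most two pieces, each of which is a prefix or a suffix of a cell. Consider playing a minimizer of $\theta_t^m$ on such a piece, and $i$ on the rest of its cell. This uses at most one switch. Therefore $\Delta_{\theta_t^m}(i)\le\sum_j\omega_j\Gamma_{t+j|t}$, for weights $\omega_j\ge0$ that do not depend on $t$ and sum to at most $2$. It follows that
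\begin{equation}
\label{eq:step2}
\sum_t\beta_t^m\lesssim\frac QA+\Lambda N\delta_m .
\end{equation}

\textbf{Step 3: the estimates.} Put $D_m=Q/A+A\Lambda N\delta_m$, and let $W_t\in[0,3]$ be $\cF_t$-measurable weights. The bounds~\eqref{eq:moments} hold conditionally on $\cF_t^+$. Averaging over the environment, they also hold conditionally on $\cF_t$, with $c_{t+H_m-1|t}$ in place of $c_{t+H_m-1}$. Apply Lemma~\ref{lem:mart} to $W_t\xi_t^m$ in each of the two filtrations, with $a=3AN\delta_m$. By~\eqref{eq:step2},
\begin{equation}
\label{eq:step3}
\Big|\sum_tW_t\big(\xi_t^m-I_tc_{t+H_m-1}\big)\Big|\lesssim D_m,\qquad
\Big|\sum_tW_t\big(\xi_t^m-I_tc_{t+H_m-1|t}\big)\Big|\lesssim D_m .
\end{equation}
Since $H_k=1$, the two bounds for $m=k$ imply that the predictions are calibrated:
\begin{equation}
\label{eq:calib}
\Big|\sum_tW_tI_t(c_{t|t}-c_t)\Big|\lesssim D_k .
\end{equation}
We use these bounds only for $W_t\equiv1$ and for the weights in the next step.

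\textbf{Step 4: predictions made in advance.} Let $U_{t,j}=I_{t+j}/q_j\in[0,2]$, and write
\[
c_{t+j|t}-c_{t+j}=\big(c_{t+j|t}-U_{t,j}c_{t+j|t+j}\big)+\big(U_{t,j}-1\big)c_{t+j}+U_{t,j}\big(c_{t+j|t+j}-c_{t+j}\big).
\]
Multiply by $I_t$. The first two terms vanish for $j=0$. For $1\le j<H$, the first is $\cF_{t+j}$-measurable and has mean zero given $\cF_t$, by~\eqref{eq:tower}. The second has the same properties for $\cF^+$. Lemma~\ref{lem:mart} with $a=2\sqrt{N/j}$ bounds their sums over $t$ by $C\Lambda\sqrt{jN}$. By Cauchy--Schwarz and~\eqref{eq:params2},
\[
\sum_{j\ge1}\kappa_j\sqrt{jN}\le\sum_m\pi_mH_m\sqrt{H_mN}=\sum_m\sqrt{\pi_mH_m}\sqrt{n_mH_m^2}\lesssim b .
\]
The third terms, weighted by $\kappa_j$ and summed over $t$ and $j$, equal
\[
\sum_{s\le N'}W_sI_s(c_{s|s}-c_s)+O(H),\qquad\text{where }W_s=\sum_{j<s}\frac{\kappa_jI_{s-j}}{q_j}.
\]
These weights are $\cF_s$-measurable and lie in $[0,3]$, so~\eqref{eq:calib} applies. Since $\Lambda b\le D_k$, we conclude that
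\begin{equation}
\label{eq:step4}
\sum_tI_t\sum_j\kappa_jc_{t+j|t}\le\sum_tI_t\sum_j\kappa_jc_{t+j}+CD_k .
\end{equation}

\textbf{Step 5: no alarm.} Apply Lemma~\ref{lem:cover} conditionally on the environment. It shows that both $\sum_tI_t\sum_j\kappa_jc_{t+j}$ and $\lambda\sum_tI_tc_{t+H_m-1}$ are within $C\Lambda b$ of $\sum_tc_t$. Combine this with~\eqref{eq:step1} and~\eqref{eq:step4}, and then use~\eqref{eq:step3} and~\eqref{eq:step2}. Since $D_k\le D_m$, we obtain
\[
\sum_t\big(y_t-\lambda(\xi_t^m-\beta_t^m)\big)\le-\frac Q2+C\Big(\frac QA+A\Lambda N\delta_m+\Lambda^2b\Big).
\]
Choose $A\ge2C$, so that the terms in $Q$ have a nonpositive sum. Since $b\le N\delta_m$, a sufficiently large $A'$ then makes~\eqref{eq:alarm} fail for all $m$, $i$ and $N'$. \qed

\section{Supporting proofs for Section~\ref{sec:lower}}
\label{app:lower}

\subsection{The multi-scale random walk}

For $j\ge1$, let $\rho(j)$ be $j$ minus the largest power of two dividing $j$. Set $W_0=0$ and $W_j=W_{\rho(j)}+\eta_j$, where the $\eta_j$ are independent $\mathcal N(0,\sigma^2)$ variables. Let $D=\lfloor\log_2T\rfloor+1$. Dekel et al.~\cite{ddkp} showed that every $j\le T$ reaches $0$ after at most $D$ applications of $\rho$. They also showed that every integer lies in at most $D$ of the intervals $(\rho(j),j]$ with $j\le T$. In particular, each value of $\rho$ is taken at most $D$ times.

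Each $W_j$ has variance at most $D\sigma^2$. By a union bound, we can choose $\sigma^{-2}\asymp\log^2T$ so that $\max_{j\le T}|W_j|\le1/8$ with probability at least $1-T^{-2}$.

\subsection{Proof of Theorem~\ref{thm:lower}}

First consider the two adversaries with $f_t=(1\pm g_0(X_1))/2$ for $t\le m+1$, and $f_t=1/2$ afterwards. The law of $X_1$ is the same against both, so their expected regrets sum to at least $\min\{m+1,T\}/2$. Under either form of feedback, we therefore have
\begin{equation}
\label{eq:trivial}
R_m\ge\tfrac14\min\{m+1,T\}.
\end{equation}
Since $V\le2$, this settles the case $m>T/2$. Now fix $0\le k\le m\le T/2$ and an anchor $(\theta,\bx)$.

\textbf{The adversaries.} Divide the rounds into epochs of length $L=\lceil\mm/2\rceil$. Put $J=T$ if $m=0$, and $J=\lfloor T/L\rfloor-1$ otherwise. In both cases, $JL\ge T/2$. Let $\mu_j$ be the empirical distribution of the actions in epoch $j$, and let $\mu_0$ be the point mass at $\bx$. For $g\in\cG$ and $s\in\{-1,0,1\}$, define
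\[
Z_j=W_j+\frac s{16}\big(\ip{\mu_j}g-g(\bx)\big)\quad\text{for }1\le j\le J,
\]
and $Z_j=0$ for all other $j$. For a round $t$ in epoch $j$, let
\[
f_t=\frac12+Z_{j-\one\{m\ge1\}}+\frac{\theta(X_t)}{16}\one\{j\le J\}+\frac18\one\big\{X_{\max\{1,t-k\}},\dots,X_t\text{ are not all equal}\big\}.
\]
This adversary has memory $k$ if $s=0$. It has memory $m$ if $s=\pm1$, because $2L-1\le m$ for $m\ge1$. Its steady-state losses lie in $\cG+\R\one$, and its values lie in $[0,1]$ when $\max_j|W_j|\le1/8$. Extend the player to arbitrary real observations by clipping them to $[0,1]$.

Let $P$ be the number of rounds in which the last indicator equals one. As a function of the actions, the policy regret is
\[
\mathrm{Reg}_s=\frac1{16}\sum_{t\le JL}\Delta_{\theta+sg}(X_t)+\frac P8\ \in[0,T].
\]
Write $\mathbb P_s$ for the joint law of the player's random seed and $Z_1,\dots,Z_J$. The event $\max_j|W_j|>1/8$ contributes at most $1/T$ to the expected regret. By~\eqref{eq:trivial},
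\begin{equation}
\label{eq:regs}
\E_0\mathrm{Reg}_0\le2R_k,\qquad\E_{\pm1}\mathrm{Reg}_{\pm1}\le2R_m .
\end{equation}

\textbf{The design.} Define
\[
w=\sigma^{-2}\,\E_0\sum_{j=1}^J\one\{\mu_j\ne\mu_{\rho(j)}\}\big(\mu_j+\mu_{\rho(j)}\big).
\]
This vector does not depend on $g$. Each $\mu_j$ occurs at most $D+1$ times in the sum, and $\ip{\mu_0}{\Delta_\theta}=0$. Hence~\eqref{eq:regs} gives
\[
\ip w{\Delta_\theta}\lesssim\frac{R_k\log^3T}{\mm}.
\]
We also have $|w|\le2J/\sigma^2\lesssim T\log^2T/\mm$.

For $k\ge1$, there is a second bound on $|w|$. Call $j\le J$ a \emph{change} if $\mu_j\ne\mu_{j-1}$. If $\mu_j\ne\mu_{\rho(j)}$, then $(\rho(j),j]$ contains a change. So the sum defining $w$ has at most $D$ nonzero terms per change. A change $j\ge2$ requires a switch at some round of epoch $j-1$ or $j$. Since $\lceil k/2\rceil\le L$, this switch causes at least $k/2$ penalized rounds within epochs $j-1$, $j$ and $j+1$. Each round is counted for at most three values of $j$, so there are at most $1+6P/k$ changes. By~\eqref{eq:trivial} and~\eqref{eq:regs},
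\[
|w|\lesssim\frac{R_k\log^3T}k .
\]

\textbf{Indistinguishability.} The seed and $Z_1,\dots,Z_{j-1}$ determine $\mu_1,\dots,\mu_j$ by a rule that does not depend on $s$. For $m\ge1$, this remains true with counterfactual feedback, because the term $Z_{j-1}$ does not depend on the current action. Given these variables, $Z_j$ is Gaussian with variance $\sigma^2$ and mean
\[
Z_{\rho(j)}+\frac s{16}\ip{\mu_j-\mu_{\rho(j)}}g .
\]
The chain rule and Jensen's inequality give
\[
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{\pm1})=\frac1{512\sigma^2}\,\E_0\sum_{j=1}^J\ip{\mu_j-\mu_{\rho(j)}}{g-g(\bx)\one}^2\le\frac{\|g\|_{w,\bx}^2}{256}.
\]
Suppose that $\|g\|_{w,\bx}\le1$. By Pinsker's inequality, $\mathbb P_1$ and $\mathbb P_{-1}$ are then within $1/10$ in total variation. For every action $x$,
\[
\Delta_{\theta+g}(x)+\Delta_{\theta-g}(x)\ge2\Delta_\theta(x)+\Delta_{\theta+g}(\bx)\ge\Delta_{\theta+g}(\bx).
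\]
Thus $\mathrm{Reg}_1+\mathrm{Reg}_{-1}\ge T\Delta_{\theta+g}(\bx)/32$ for every action sequence. Both regrets are nonnegative, so integrating against the common part of $\mathbb P_1$ and $\mathbb P_{-1}$ gives
\[
4R_m\ge\frac9{10}\cdot\frac T{32}\,\Delta_{\theta+g}(\bx).
\]

\textbf{Conclusion.} The anchor and $g$ were arbitrary. Hence, for an absolute constant $C_1\ge1$,
\[
V\Big(\frac{C_1R_k\log^3T}{\mm},\ C_1\log^2T\cdot\min\Big\{\frac T{\mm},\frac{R_k\log T}k\Big\}\Big)\le\frac{150R_m}T .
\]
Lemma~\ref{lem:basic}(a) with $a=\sqrt{C_1}\log T$, together with monotonicity, gives~\eqref{eq:admissible} for $r=CR\log^2T$ when $C$ is large enough. \qed

\section{Supporting proofs for Section~\ref{sec:examples}}
\label{app:examples}

\subsection{Proof of Theorem~\ref{thm:examples}}

(a) We use the affine form of the Kiefer--Wolfowitz theorem~\cite{kw}. For a finite set of affine dimension $d$, there are a distribution $\nu$ on the set and affine coordinates in which $\nu$ has mean zero and identity covariance, and every point satisfies $\|x\|_2^2\le d$, with equality on the support of $\nu$. We claim that
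\begin{equation}
\label{eq:Vlinear}
V(\gamma,n)\asymp\min\Big\{1,\ \frac d\gamma+\sqrt{\frac dn}\Big\}.
\end{equation}

For the upper bound, fix an anchor and $\epsilon>0$. For $s\ge0$, let $\nu_s$ be the Kiefer--Wolfowitz distribution of $\cX_s=\{x:\Delta_\theta(x)\le2^s\epsilon\}$ within its affine hull. Take $w=\sum_s16d(2^s\epsilon)^{-2}\nu_s$. Then $|w|\lesssim d/\epsilon^2$ and $\ip w{\Delta_\theta}\lesssim d/\epsilon$. If $\|g\|_{w,\bx}\le1$ and $x\in\cX_s$, then
\[
|g(x)-g(\bx)|\le2\sqrt{d\,\mathrm{Var}_{\nu_s}(g)}\le2^{s-1}\epsilon .
\]
For the least such $s$, this is at most $\epsilon+\Delta_\theta(x)$. Hence $\Delta_{\theta+g}(\bx)\le\epsilon$.

For the lower bound, use the coordinates and distribution $\nu$ associated with $\cX$. Fix $\bx$ in the support of $\nu$, and let
\[
\epsilon=\min\Big\{\frac16,\ \max\Big\{\frac d{72\gamma},\frac1{12}\sqrt{\frac dn}\Big\}\Big\},\qquad
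\theta(x)=-\frac\epsilon d\ip{\bx}x,\qquad g_y(x)=\frac{6\epsilon}d\ip yx .
\]
Then $\frac\epsilon{2d}\|x-\bx\|_2^2\le\Delta_\theta(x)\le2\epsilon$. For every feasible $w$,
\[
\E_{y\sim\nu}\|g_y\|_{w,\bx}^2\le\frac{72\epsilon}d\ip w{\Delta_\theta}\le\frac{72\epsilon}d\min\{\gamma,2\epsilon n\}\le1 .
\]
Choose $y$ in the support of $\nu$ with $\|g_y\|_{w,\bx}\le1$. Since $g_y(y)=6\epsilon$ and $g_y$ has $\nu$-mean zero, some $x$ has $|g_y(x)-g_y(\bx)|\ge3\epsilon$. One choice of sign then gives $\Delta_{\theta\pm g_y}(\bx)\ge\epsilon$. This proves~\eqref{eq:Vlinear}.

By~\eqref{eq:Vlinear}, the right side of~\eqref{eq:admissible} is of order
\begin{equation}
\label{eq:linineq}
\min\Big\{T,\ \frac{d\mm T}{r_k}+\sqrt{d\mm T}+T\sqrt{\frac{dk}{r_k}}\Big\}.
\end{equation}
Suppose that $r_k\ge F_B(k)$ for all $k$. The first two terms of the sum are then $O(B+dmT/B)$, and the third is at most $(dk)^{1/3}T^{2/3}$. A constant multiple of $F_B$ is therefore admissible.

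Conversely, let $r$ be admissible. The pairs $(0,0)$, $(0,m)$ and $(m,m)$ in~\eqref{eq:linineq} give, respectively,
\[
r_0\gtrsim\sqrt{dT},\qquad r_m\gtrsim\min\{T,dmT/r_0\},\qquad r_m\gtrsim\min\{T,(dm)^{1/3}T^{2/3}\}.
\]
Also $r_m\ge r_0$. Take $B$ to be the point of $[\sqrt{dT},T]$ nearest to $r_0$. Theorems~\ref{thm:upper} and~\ref{thm:lower} complete the proof.

(b) We may assume that $T$ is large in terms of $d$. We claim that for $n\le T$,
\[
V(\gamma,n)\asymp\min\big\{1,\ \gamma^{-1/(d+1)}+n^{-1/(d+2)}\big\}.
\]
For the upper bound, take an $\epsilon$-net of $\cX$ with $O(\epsilon^{-d})$ points, where $\epsilon\le1$. Give each net point $y$ the weight $(\epsilon+\Delta_\theta(y))^{-2}$. The total mass is $O(\epsilon^{-d-2})$ and the cost is $O(\epsilon^{-d-1})$. If $\|g\|_{w,\bx}\le1$, then $|g(y)-g(\bx)|\le\epsilon+\Delta_\theta(y)$ on the net. The Lipschitz property gives $\Delta_{\theta+g}(\bx)\le3\epsilon$.

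For the lower bound, let $1/T\le\epsilon\le1/8$. Choose $4\epsilon$-separated points $y_0,\dots,y_M$ of $\cX$ with $M\gtrsim\epsilon^{-d}$. Set $\bx=y_0$,
\[
\theta(x)=-(\epsilon-\|x-y_0\|_\infty)_+,\qquad g_j(x)=-(2\epsilon-\|x-y_j\|_\infty)_+\quad(1\le j\le M).
\]
The $g_j$ have disjoint supports, on which $\Delta_\theta=\epsilon$, and $\Delta_{\theta+g_j}(\bx)=\epsilon$. Every feasible $w$ has $\sum_j\|g_j\|_{w,\bx}^2\le4\min\{\epsilon\gamma,\epsilon^2n\}$. So $V(\gamma,n)\ge\epsilon$ whenever this bound is at most $M$, which proves the claim.

The right side of~\eqref{eq:admissible} is therefore of order
\[
T\min\Big\{1,\ \Big(\frac{\mm}{r_k}\Big)^{\frac1{d+1}}+\Big(\frac{\mm}T\Big)^{\frac1{d+2}}+\Big(\frac k{r_k}\Big)^{\frac1{d+2}}\Big\}.
\]
If $r_k\ge F_B(k)$, then this is $O(F_B(m))$, because $r_k\ge B$ and $k/r_k\le(k/T)^{(d+2)/(d+3)}$. The converse follows from the pairs $(0,0)$, $(0,m)$ and $(m,m)$, as in part (a). \qed

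\subsection{Proof of Theorem~\ref{thm:separation}}

Every action satisfies $\|a+z/\sqrt M\|_2\le2$, so $|g_v|\le\|v\|_2$. For a uniformly random signed Hadamard row $z$, the variable $\ip vz$ has mean zero and variance $\|v\|_2^2$.

Fix an anchor with $\bx=(\bar a,\bar z)$. Every action $(\bar a,z)$ has gap at most $1/\sqrt M$. We may therefore spread a mass $n'=\min\{n,\gamma\sqrt M\}$ uniformly over these actions. This gives $\|g_v\|_{w,\bx}^2\ge n'\|v\|_2^2/(4M)$, and hence
\begin{equation}
\label{eq:Vweak}
V(\gamma,n)\le4\sqrt{M/\min\{n,\gamma\sqrt M\}} .
\end{equation}

For a lower bound, take $\theta=0$ and $\epsilon=\min\{1,\frac12\sqrt{M/n}\}$. Let $v$ be $\epsilon$ times a uniformly random standard basis vector. Then $\E g_v(x)^2\le\epsilon^2/M$ for every action, so $\E\|g_v\|_{w,\bx}^2\le4n\epsilon^2/M\le1$ for every feasible $w$. Each of these functions has $\max g_v-\min g_v\ge\epsilon$. By symmetry, $V(\gamma,n)\ge\epsilon/2$. The diagonal inequalities $k=m$ in Theorem~\ref{thm:lower} now give the stated lower bound for each known $m$.

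Finally, let $r_m=C(\sqrt{MT}+(Mm)^{1/3}T^{2/3})$. Since $M\ge\sqrt T$, we have $r_k\sqrt M/\mm\ge T/\mm$. The cost constraint in~\eqref{eq:Vweak} is therefore inactive in~\eqref{eq:admissible}, whose right side is at most
\[
\min\Big\{2T,\ 4\sqrt{M\mm T}+4T\sqrt{Mk/r_k}\Big\}.
\]
This is at most $r_m$ for a large constant $C$. So $r$ is admissible, and Theorem~\ref{thm:upper} gives a single player with the stated rates. The rates for the $M$-armed bandit follow from~\eqref{eq:Vlinear}, Corollary~\ref{cor:known} and Theorem~\ref{thm:examples}(a), with $d=M-1$. \qed

\end{document}
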